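# Online CP Decomposition up to the Information-Theoretic Limit

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a stream of $n\times J\times K$ tensors whose CP decompositions share one factor, the dictionary, while the other two factors are redrawn at every step. The existing guarantee for this model allows $m=O(n)$ components and requires sparse factors and a warm start. We determine how many components can be recovered. For a Gaussian dictionary, a polynomial-time algorithm with no warm start and no sparsity recovers all factors exactly whenever $m\le(1-\epsilon)nJK/(J+K)$. For Gaussian factors, no estimator can do so once $m>nJK/(J+K-1)$. For cubic tensors the threshold is therefore $n^2/2$. By comparison, efficient algorithms for a single random tensor stop near $n^{3/2}$, and uniqueness for a single tensor stops near $n^2/3$. The algorithm tolerates noise at a constant signal-to-noise ratio. It also comes within a constant factor of the limit for every incoherent tight frame.

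## 1 Introduction

A Canonical Polyadic (CP) decomposition writes a tensor as a sum of rank-one terms. Rambhatla, Li and Haupt [RLH20] studied an online version of this task, in which the observation at time $t$ is
$$Z^{(t)}=[\![A,B^{(t)},C^{(t)}]\!]=\sum_{i=1}^m a_i\otimes b_i^{(t)}\otimes c_i^{(t)}\in\mathbb R^{n\times J\times K}.\tag{1}$$
The dictionary $A$ is fixed and unknown, and $B^{(t)},C^{(t)}$ are fresh random matrices. Their algorithm converges to the exact factors under four main conditions: $m=O(n)$, each fiber involves $s\ll\sqrt n$ columns of $A$, $\min(J,K)=\Omega(ms^2)$, and a warm start is supplied.

These conditions come from treating every fiber as a separate sparse coding problem. They leave open how many components the model really permits, and whether sparsity is needed at all. Counting gives a ceiling: even when $A$ is known, each tensor supplies $nJK$ equations for $m(J+K-1)$ unknowns. We show that a polynomial-time algorithm reaches this ceiling.

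**Model Justification.** Model (1) describes fixed signatures $a_i$ that are expressed by changing groups of users and items [RLH20]. We allow these groups to be sparse or fully dense.

### 1.1 Overview of the results

Learning $A$ approximately from a long stream is a standard moment computation. The difficulty is to decode the matrices $X_i=b_ic_i^\top$, which occur in one tensor only.

To estimate $X_i$, we project $a_i$ out of the first mode, decode the smaller tensor recursively, and subtract the estimated interference. For Gaussian $A$, what remains is $X_i$ plus a matrix that is *exactly* conditionally Gaussian and independent of $X_i$. Rank-one shrinkage then multiplies the squared error by at most $m(J+K)/(nJK)$ per level. The recursion therefore contracts whenever there are more equations than unknowns.

Two obstacles remain. The errors of different components must be jointly isotropic, although they are dependent. A small constant error must also be driven to zero, with no logarithmic factor to spare. We handle both by bounding random matrices through their action on low-degree polynomials.

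### 1.2 Contributions

- **A sharp threshold.** Exact online recovery is possible in polynomial time below the counting limit. For Gaussian factors it is impossible above the limit (Theorems 1 and 2).
- **Deterministic dictionaries.** For any incoherent $A$, it suffices that $\|A\|^2(1/J+1/K)$ is below an absolute constant (Theorem 1).
- **Noise tolerance.** In the Gaussian case, recovery is stable throughout the same range (Theorem 3).

| Work | Data | Factors | Components for $n=J=K$ | Warm start |
|---|---|---|---|---|
| [KMW24] | one tensor | generic | $(2-\epsilon)n$ | no |
| [KP20] | one tensor | random | $n^{3/2}/\mathrm{polylog}\,n$ | no |
| [RLH20] | stream | $A$ incoherent, $B,C$ sparse | $O(n)$ | yes |
| This work | stream | $A$ an incoherent tight frame | constant $\times\,n^2$ | no |
| This work | stream | $A$ Gaussian | $(1-\epsilon)n^2/2$ | no |

### 1.3 Related works

**Tensor Factorization.** A single random cubic tensor can be decomposed efficiently up to about $n^{3/2}$ components [MSS16, KP20, DdL+22]. Low-degree polynomials fail beyond this point in a closely related symmetric model [Wei23]. Algebraic methods exist for a known factor [DD14] and for tensors that share a factor [SDD15]. To our knowledge, their polynomial-time guarantees for cubic tensors stop at $m=O(n)$.

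**Dictionary Learning.** The analysis in [RLH20] builds on [AGMM15, RLH19] and uses only independent fibers. Our first stage is the usual higher-order method of moments [GVX14, BCMV14], applied to a cycle of dependent fibers.

**Matrix Recovery.** Romanov and Gavish [RG18] proposed message passing with optimal singular value shrinkage [GD17]. They observed numerically that it approaches the degrees-of-freedom bound under i.i.d. measurements, and our contraction factor reflects the same phenomenon. Here the measurement operator is $A\otimes I_{JK}$, so state evolution for i.i.d. designs [BM11] does not apply. Our recursion executes the cavity method [MPV87] literally, in the spirit of Weitz's algorithm [Wtz06].

**Random Matrices.** We rely on intrinsic freeness [BBvH23]. The outlier and overlap formulas in Lemma 3 are those of [BGN12]; see also [BCSvH24]. Bounding a random matrix through an operator on a polynomial or Fock space is an existing idea, used recently in [Hei26, BKN+26]. Lemma 2 is a block analogue of bounds for random subdictionaries [Tro08] that permits dependent blocks.

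**Notation.** The norm $\|\cdot\|$ is Euclidean for vectors and spectral for matrices, and $\|\cdot\|_F$ is the Frobenius norm. The Khatri–Rao product $A\odot U$ has columns $a_i\otimes u_i$, and $\|U\|_A:=\|A\odot U\|$. We set $L=\min(J,K)$ and $p=1/J+1/K$. The symbol $\lesssim$ hides absolute constants.

## 2 Problem Formulation

Dropping $t$, write $Z=\sum_i a_i\otimes X_i$ with $X_i=b_ic_i^\top$. For $w\in\mathbb R^n$, let $Z(w)\in\mathbb R^{J\times K}$ be the contraction of the first mode with $w$. A matrix applied to $Z$ acts on the first mode.

*Exact recovery* means computing the terms $a_i\otimes X_i$, up to permutation, to any requested accuracy $\delta$ from data that do not depend on $\delta$. Running time counts real arithmetic operations.

We also consider observations $Z+\Xi$, where $\Xi$ is independent noise with i.i.d. $N(0,\varsigma^2)$ entries. Put $\zeta=(J+K)\varsigma^2$. The noiseless model has $\varsigma=0$.

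## 3 Algorithm

The algorithm is given $m$, $\varsigma$ and the constants of Section 4. The constants $q,R$ and the polynomials $T_1\le T_0$ are fixed in the proofs.

**I. Estimate the dictionary.** Average the tensors
$$(JK)^q\bigotimes_{s=1}^q\big(Z^{(t)}_{:,s,s}\otimes Z^{(t)}_{:,s+1,s}\big),\qquad t\le T_0,$$
reading $q+1$ as $1$, and call the result $\hat{\mathcal M}$. Contract two modes with a standard Gaussian matrix, reshape to a square matrix, and symmetrize. Take the $m$ eigenvectors whose eigenvalues have the largest moduli. Unfold each to an $n\times n^{q-2}$ matrix, let $w$ be its top left singular vector, and output the column $\langle\hat{\mathcal M},w^{\otimes 2q}\rangle^{1/2q}w$.

Stages II and III are written for $A$ and are run with its current estimate.

**II. Estimate the matrices $X_i$.** The procedure $\mathrm{Cavity}_0$ returns zeros. For $r\ge1$, the procedure $\mathrm{Cavity}_r(A,Z)$ does the following for each column $i$.

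1. Set $\Pi_i=I-a_ia_i^\top/\|a_i\|^2$ and compute $(\hat X_j^{(i)})_{j\ne i}=\mathrm{Cavity}_{r-1}\big((\Pi_ia_j)_{j\ne i},\Pi_iZ\big)$.
2. Form $Y_i=\|a_i\|^{-2}\big(Z(a_i)-\sum_{j\ne i}\langle a_i,a_j\rangle\hat X_j^{(i)}\big)$.
3. Return $\hat X_i=\eta_r\hat u_i\hat v_i^\top$, where $(\hat u_i,\hat v_i)$ is the top singular pair of $Y_i$.

The weights are computed from the original dimensions by $e_0=1$ and
$$x_r=\frac{me_{r-1}}{nK}+J\varsigma^2,\quad y_r=\frac{me_{r-1}}{nJ}+K\varsigma^2,\quad \eta_r=\frac{1-x_ry_r}{\sqrt{(1+x_r)(1+y_r)}},\quad e_r=1-\eta_r^2.\tag{2}$$
Run $\mathrm{Cavity}_R$ and collect its top-level singular vectors in $\hat U,\hat V$.

**III. Recover $B$ and $C$.** With $\delta_0=\epsilon/300$, define the convex set
$$\mathcal K=\{(U,V):\ \|U-\hat U\|_A\le\delta_0,\ \|V-\hat V\|_A\le\delta_0,\ \langle v_i,\hat v_i\rangle=1\ \text{for all } i\}.$$
Starting at $(\hat U,\hat V)$, repeatedly replace $(U,V)$ by
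$$\operatorname*{arg\,min}_{(U',V')\in\mathcal K}\big\|[\![A,U',V]\!]+[\![A,U,V']\!]-[\![A,U,V]\!]-Z\big\|_F.\tag{3}$$

**IV. Refine the dictionary.** Decode the first $T_1$ tensors by Stages II and III. Then apply Gauss–Newton iteration to their equations (1), jointly in all factors. Fix the scaling by holding constant the inner product of each $a_i$ and each $c_i^{(t)}$ with its starting value.

Every tensor is then decoded by Stages II and III with the refined dictionary.

**Runtime.** Stage II makes $O(m^R)$ calls. Problem (3) is a convex program with explicit semidefinite constraints. The total cost per tensor is $\mathrm{poly}(n,\log(1/\delta))$.

## 4 Main Result

**Model Assumptions.** Fix constants $\kappa\in(0,1/3]$ and $\epsilon\in(0,1/2]$, and let $n\to\infty$. All factors are independent.

- **A.1** The entries of $B^{(t)}$ are i.i.d. Each is a Bernoulli$(\alpha)$ variable times an independent standard Gaussian or Rademacher variable, divided by $\sqrt{\alpha J}$. The same holds for $C^{(t)}$ with $\beta$ and $K$. Here $\alpha,\beta\in(0,1/2]\cup\{1\}$.
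- **A.2** We have $\alpha J,\beta K\ge n^\kappa$ and $J,K\le n^{1/\kappa}$.
- **A.3** One of the following holds.
  - **(G)** $A$ has i.i.d. $N(0,1/n)$ entries, and $\rho:=m(J+K)/(nJK)\le1-\epsilon$.
  - **(I)** $A$ is deterministic with unit columns, $|\langle a_i,a_j\rangle|\le n^{-\kappa}$ for $i\ne j$, and $\rho:=\|A\|^2p\le\rho_0$. Here $\rho_0\in(0,1/4]$ is a small absolute constant, and we set $\epsilon=1/2$.

**Theorem 1 (Main Result).** *Assume A.1–A.3 and $\varsigma=0$. There is $T_0=n^{O(1)}$ such that, for any polynomial horizon $T$, the following holds with probability $1-O(1/n)$. For every $t\le T$ and every $\delta>0$, the algorithm computes all terms of (1) to accuracy $\delta$ in time $\mathrm{poly}(n,\log(1/\delta))$. It uses only $Z^{(1)},\dots,Z^{(T_0)}$ and $Z^{(t)}$. If $A$ is given, $Z^{(t)}$ alone suffices. The exponents depend only on $\kappa$ and $\epsilon$.*

**Theorem 2 (Converse).** *Let $B^{(t)},C^{(t)}$ have i.i.d. Gaussian entries, let $A$ have nonzero columns, and let $m(J+K-1)>nJK$. Every estimator recovers the terms of $Z^{(t)}$ exactly with probability zero, even given $A$ and the whole stream.*

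**Theorem 3 (Noise).** *Assume A.1, A.2, (G) and $\zeta\le\epsilon/2$. For any fixed depth $R\geq1$ and any $t$, Stages I and II run in polynomial time. With probability $1-O(1/n)$ they give, up to signs and permutation,*
$$\max_i\|\hat X_i^{(t)}-X_i^{(t)}\|_F^2\le\rho^R+\frac{\zeta}{1-\rho}+o(1).$$

**Discussion.** By Theorems 1 and 2, the Gaussian online model has no computational gap in the number of components, even in the leading constant. When $n=J=K$ and $m>n^3/(3n-2)$, a dimension count shows that each tensor has infinitely many $m$-term decompositions. Up to $(1-\epsilon)n^2/2$ components, the algorithm nevertheless finds the one that generated it. In Theorem 3, the ratio of noise energy to signal energy is $\zeta/\rho$, which may be a constant.

## 5 Discussion

**Summary.** The Khatri–Rao structure of the coefficients can replace sparsity entirely, and it can be exploited efficiently up to the counting limit.

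**Limitations and Future Work.** The exponents in the running time and in $T_0$ are large and grow as $\epsilon\to0$. The sharp constant is proved only for Gaussian dictionaries. The converse concerns dense Gaussian factors; sparse or discrete factors may permit more components. The shortest sufficient stream is not determined here.

**Conclusions.** A polynomially long stream with one shared factor raises the number of efficiently recoverable components of a cubic tensor from about $n^{3/2}$ to the optimal $n^2/2$.

## Navigating Supplementary Material

Appendix A fixes conventions. Appendix B states the lemmas and deduces the theorems. Appendix C proves the lemmas, and Appendix D lists the quoted results.

## A Summary of Notation

The *underlying variables* are the independent Gaussian, Rademacher and Bernoulli variables that generate one observation, including $A$ in case (G). Let $\xi_i$ denote those that generate $(b_i,c_i)$, and let $\mathsf E_i$ integrate out $\xi_i$. For a random vector, $\|h\|_2^2=\mathbb E\|h\|^2$. We write $\tilde N=\begin{pmatrix}0&N\\N^\top&0\end{pmatrix}$.

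An event is *negligible* if its probability is at most $\exp(-n^\theta)$ for some constant $\theta>0$. Its complement holds *with overwhelming probability* (w.o.p.). Bounds on indexed families are uniform, so polynomially many such events may be intersected. Error terms $o(1)$ are bounded by deterministic null sequences, in spectral norm for matrices.

Standard tail bounds give, w.o.p. and for all $i\neq j$, that $\|b_i\|,\|c_i\|=1+o(1)$, that $\langle b_i,b_j\rangle,\langle c_i,c_j\rangle=o(1)$, and that
$$\|a_i\|=1+o(1),\qquad|\langle a_i,a_j\rangle|\le n^{-\kappa},\qquad\|A\|^2p\le\rho+o(1).\tag{4}$$
Also $m\le nL$. By Markov's inequality, a negligible event stays negligible given $A$, for all $A$ outside a negligible set. We may therefore condition on $A$ and assume (4).

A *test vector* is a vector of polynomials in the underlying variables of degree at most $d=n^\theta$. In each argument, $\theta>0$ is taken smaller than $\kappa$ and smaller than the exponents of the negligible events already in use. For such an event $\mathcal B$ and any $h$ of degree at most $2d$, Fact 2 and Cauchy–Schwarz give
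$$\|1_{\mathcal B}h\|_2\le n^{O(d)}\,\mathbb P(\mathcal B)^{1/4}\|h\|_2\le n^{-\omega(1)}\|h\|_2.\tag{5}$$

**Definition (Tame).** A random matrix $M$ of polynomial dimensions is *tame* if two conditions hold. First, $\|M\|\le n^{O(1)}$ w.o.p. Second, for every constant $D$ there is a matrix $P$ of polynomials of degree $(\log n)^{O(1)}$ with $\|M-P\|\le n^{-D}$ w.o.p.

Tameness survives changes on negligible events, sums of polynomially many terms, and products of boundedly many factors. It also survives $M\mapsto f(M)$ for symmetric $M$, provided that the spectrum lies w.o.p. in a fixed finite union of compact intervals near which $f$ is analytic. Indeed, Fact 3 approximates $f$ by a polynomial of degree $O(\log n)$, which is $n^{O(1)}$-Lipschitz on bounded sets of matrices.

If $M$ is tame and always bounded by $n^{O(1)}$, then every test vector satisfies
$$\|(M-P)h\|_2\le2n^{-D}\|h\|_2.\tag{6}$$
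To see this, let $\mathcal B$ be the event where the approximation fails. Applying (5) to $Ph$ gives $\|Ph\|_2\le2\|1_{\mathcal B^c}Ph\|_2\le n^{O(1)}\|h\|_2$. Then (5) bounds both $1_{\mathcal B}Ph$ and $1_{\mathcal B}Mh$.

## B Proof of Theorems 1–3

**Bounding dependent random matrices.** Two general tools are used throughout.

**Lemma 1 (Norm from test vectors).** *Let $M$ be symmetric, tame and always bounded by $n^{O(1)}$, and let $\Lambda\ge1/n$. If $|\mathbb E\langle h,Mh\rangle|\le\Lambda\|h\|_2^2$ for all test vectors, then $\|M\|\le(1+o(1))\Lambda$ w.o.p.*

**Lemma 2 (Block subdictionaries).** *Fix $A$ satisfying (4). Let $M_1,\dots,M_m$ be tame, and suppose that always $\|M_i\|\le\mu=O(1)$ and $\|\mathsf E_iM_iM_i^\top\|\le\lambda=O(p)$. Put $\tau=\|A\|\sqrt\lambda$ and $\mathcal N=[a_1\otimes M_1,\dots,a_m\otimes M_m]$. Then $\|\mathcal N\|\le\mu+\tau+o(1)$ w.o.p. If the $M_i$ are orthogonal projectors and $\tau\le1$, then w.o.p. also $\|\mathcal Nz\|\ge(1-\tau-o(1))\|z\|$ for all $z\in\bigoplus_i\operatorname{ran}M_i$.*

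**Estimating the matrices $X_i$.** We first analyze one denoising step.

**Lemma 3 (One spike).** *Let $X=bc^\top$ follow A.1–A.2. Let $N$ be an independent centered Gaussian matrix with*
$$\mathbb ENN^\top=yI+o(1),\qquad\mathbb EN^\top N=xI+o(1),\qquad\|\operatorname{Cov}(\operatorname{vec}N)\|\le n^{-\Omega(1)},$$
*where $x,y\geq0$ and $x+y\le1$. Put $\bar\sigma=\sqrt{(1+x)(1+y)}$, $\eta=(1-xy)/\bar\sigma$ and $e=1-\eta^2$. Let $(\sigma,\hat u,\hat v)$ be the top singular triple of $X+N$. There is an event $\mathcal G$ of overwhelming probability such that $H=1_{\mathcal G}(X-\eta\hat u\hat v^\top)$ satisfies the following.*

*(a) On $\mathcal G$, we have $\|N\|\le\sqrt x+\sqrt y+o(1)\le0.95\bar\sigma$, $\sigma=\bar\sigma+o(1)$ and $\|H\|_F^2=e+o(1)$.*

*(b) For every value of $N$ and each $F\in\{H,H^\top,\operatorname{vec}H\}$, we have $\|\mathbb E_XFF^\top\|\lesssim1/L$.*

*(c) $\mathbb EHH^\top=\frac eJI+o(\frac1L)$, $\ \mathbb EH^\top H=\frac eKI+o(\frac1L)$, and $\|\mathbb E\operatorname{vec}H\operatorname{vec}H^\top\|\lesssim n^{-\kappa}/L$.*

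The identity
$$(1-xy)^2-(1-x-y)(1+x)(1+y)=x^2-xy+y^2+xy(x+y+xy)\ge0$$
shows that $e\le x+y$. Hence, in case (G) with $\zeta\le\epsilon/2$, recursion (2) obeys
$$e_r\le x_r+y_r=\rho e_{r-1}+\zeta\le1,\qquad e_r\le\rho^r+\zeta/(1-\rho).\tag{7}$$
The next lemma shows that the hypotheses of Lemma 3 reproduce themselves.

**Lemma 4 (State evolution).** *Assume (G) and $\zeta\le\epsilon/2$, and fix $r\ge0$. W.o.p. the errors $H_i=X_i-\hat X_i$ of $\mathrm{Cavity}_r(A,Z+\Xi)$ satisfy*
$$\frac1n\sum_iH_iH_i^\top=\frac{me_r}{nJ}I+o(1),\quad\frac1n\sum_iH_i^\top H_i=\frac{me_r}{nK}I+o(1),\quad\frac1n\Big\|\sum_i\operatorname{vec}H_i\operatorname{vec}H_i^\top\Big\|\le n^{-\Omega(1)}.\tag{8}$$
*For $r\ge1$, the matrix $N_i=Y_i-X_i$ is tame and does not depend on $\xi_i$. W.o.p. the bounds of Lemma 3(a) hold for every $i$ with $(x_r,y_r)$. W.o.p. the output is also $n^{O(1)}$-Lipschitz in the input, on a neighborhood of radius $n^{-O(1)}$.*

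**Lemma 5 (Incoherent dictionaries).** *In case (I) with $R=1$ and $\varsigma=0$, the matrix $N_i=Y_i-X_i$ is tame, does not depend on $\xi_i$, and satisfies $\|N_i\|\le2\sqrt{\rho_0}$ w.o.p.*

**Recovering $B$ and $C$.** From here on, the lemmas concern $\varsigma=0$ unless stated otherwise. Stage III needs accuracy in $\|\cdot\|_A$, which is stronger than columnwise accuracy.

**Lemma 6 (Warm start).** *Suppose each $N_i=Y_i-X_i$ is tame, does not depend on $\xi_i$, and has norm at most a constant $\nu\in(0,1/10]$ w.o.p. Then w.o.p., after joint sign changes of the pairs $(b_i,c_i)$, we have $\|\hat U-B\|_A+\|\hat V-C\|_A\lesssim\nu$.*

Let $\mathcal T_i=\{uc_i^\top+b_iv^\top:u\in\mathbb R^J,v\in\mathbb R^K\}$, let $\mathcal R=\sum_ia_i\otimes\mathcal T_i$, and let $\gamma=\epsilon/3$.

**Lemma 7 (Conditioning).** *W.o.p. the following hold.*

*(a) For all $G_i\in\mathcal T_i$, we have $\gamma^2\sum_i\|G_i\|_F^2\le\|\sum_ia_i\otimes G_i\|_F^2\le4\sum_i\|G_i\|_F^2$.*

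*(b) For all $i$ and all $w\perp a_i$, we have $\operatorname{dist}(w\otimes X_i,\mathcal R)\ge\gamma\|w\|/6$.*

**Lemma 8 (Exact decoding).** *There are constants $R$ and $D_1$ for which the following holds w.o.p. Let $\hat A$ be any matrix and $S$ any diagonal matrix with $\|\hat A-A\|+\|S-I\|\le n^{-D_1}$. Then Stage II and $k$ steps of Stage III, run with $\hat A$, give*
$$\|U-B^\circ\|_F+\|V-C^\circ\|_F\le n^{D_1}\big(2^{-k}+\|\hat A-AS\|\big).$$
*Here $B^\circ,C^\circ$ have column norms in $[1/2,2]$ and satisfy $S_{ii}b_i^\circ c_i^{\circ\top}=X_i$.*

**Recovering the dictionary.** The algorithm is equivariant under signed permutations of the columns, so we suppress them.

**Lemma 9 (Dictionary).** *For every sufficiently large constant $D$ there are $q$ and $T_1\le T_0=n^{O(1)}$ such that the following hold with probability $1-O(1/n)$.*

*(a) Stage I gives $\|\hat A-A\|\le n^{-D}$. This also holds with noise $\zeta\le1$.*

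*(b) The dictionary iterates of Stage IV converge quadratically to $AS$, for a diagonal $S$ with $\|S-I\|\lesssim n^{-D}$.*

**Proof of Theorem 1.** Take $D$ much larger than $D_1$. Intersect the event of Lemma 9 with the events of Lemma 8 for all $t\le T$. None of these events depends on $\delta$. Run Stage IV until $\|\hat A-AS\|\le n^{-D}\min(\delta,1)$, and apply Lemma 8 with $k=O(\log(n/\delta))$. That lemma is uniform in $\hat A$, so dependence of $\hat A$ on $Z^{(t)}$ is harmless. If $A$ is given, take $\hat A=A$ and $S=I$. ∎

**Proof of Theorem 2.** Condition on $A$, on the other tensors, and on the estimator's randomness. The tuple $(X_i)$ has an absolutely continuous law on an analytic manifold of dimension $m(J+K-1)$. Outside a closed null set, the analytic map $(X_i)\mapsto Z$ has locally constant rank. This rank is at most $nJK$, which is less than the dimension.

By the constant rank theorem, countably many charts cover the remaining set, and in each chart the map is a coordinate projection with fibers of positive dimension. The set on which the estimator succeeds meets each fiber in at most $m!$ points. By Fubini's theorem it is null. This also covers procedures that converge as $\delta\to0$, since their limit is an estimator. ∎

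**Proof of Theorem 3.** With the true $A$, the bound follows from Lemma 4 and (7). By Lemma 9(a) and the Lipschitz claim in Lemma 4, using $\hat A$ changes the output by $o(1)$. ∎

## C Proof of Intermediate Results

### Proof of Lemma 1

Choose a symmetric approximant $P$ with $D=2$. By (6), the form $\mathbb E\langle h',Ph\rangle$ on test vectors has numerical radius at most $\Lambda'=\Lambda+2n^{-2}$. Since the form is symmetric, its norm is also at most $\Lambda'$. Taking $h'=Ph$ gives $\|Ph\|_2\le\Lambda'\|h\|_2$ whenever $h$ and $Ph$ are test vectors.

Start from each constant basis vector and iterate $k=\lfloor\sqrt d\rfloor$ times. This gives $\mathbb E\operatorname{tr}P^{2k}\le n^{O(1)}\Lambda'^{2k}$. By Markov's inequality, $\|P\|\le(1+k^{-1/2})\Lambda'$ w.o.p. ∎

### Proof of Lemma 2

For a test vector $h=(h_i)$, put $y_i=M_ih_i$ and $z_i=y_i-\mathsf E_iy_i$. Conditional Cauchy–Schwarz gives $\|\mathsf E_iy_i\|_2\le\sqrt\lambda\|h_i\|_2$. Therefore
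$$\Big\|\sum_ia_i\otimes\mathsf E_iy_i\Big\|_2\le\tau\|h\|_2.$$

By (6), we may replace $M_i$ in $z_i$ by its polynomial approximant, at an arbitrarily small inverse-polynomial cost. Expand $z_i=\sum_Sz_i^S$ in the orthogonal Efron–Stein decomposition with respect to $\xi_1,\dots,\xi_m$. Only sets with $i\in S$ and $|S|\le2d$ occur. Since $dn^{-\kappa}=o(1)$, Gershgorin's theorem shows that any $2d$ columns of $A$ have Gram matrix $I+o(1)$. Hence
$$\Big\|\sum_ia_i\otimes z_i\Big\|_2^2=\sum_S\Big\|\sum_{i\in S}a_i\otimes z_i^S\Big\|_2^2=(1+o(1))\|z\|_2^2.$$
As $\lambda=o(1)$, we obtain
$$\big|\,\|\mathcal Nh\|_2-\|y\|_2\,\big|\le\tau\|h\|_2+o(1)\|h\|_2.$$
Lemma 1 applied to $\mathcal N^\top\mathcal N$ proves the upper bound.

For projectors we have $y_i=M_iy_i$, so the term $\tau\|h\|_2$ improves to $\tau\|y\|_2$. The matrix $\mathcal N^\top\mathcal N-(1+\tau^2)\operatorname{diag}(M_i)$ then satisfies Lemma 1 with $\Lambda=2\tau+o(1)$. This gives the lower bound. ∎

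### Proof of Lemma 3

Put $w_1=(b,0)$, $w_2=(0,c)$ and $\hat w=(\hat u,\hat v)$. Let $s_1=\langle b,\hat u\rangle$ and $s_2=\langle c,\hat v\rangle$, with the sign of $\hat w$ chosen so that $s_1+s_2\ge0$. For any matrix $N$ with $\|N\|<\sigma$, the eigenvector equation gives
$$\hat w=\sum_{k\ge0}\sigma^{-k-1}\tilde N^k(s_2w_1+s_1w_2).\tag{9}$$
For any fixed $N$ and unit vector $\phi$, we also have
$$\mathbb E_X\langle\phi,\tilde N^kw_\ell\rangle^2\le\|N\|^{2k}/L\qquad(\ell=1,2).\tag{10}$$

*Moments of $N$.* Fact 1 gives the bound on $\|N\|$. Since $\bar\sigma^2=(\sqrt x+\sqrt y)^2+(1-\sqrt{xy})^2$ and $x+y\le1$, we have $\sqrt x+\sqrt y\le\sqrt{8/9}\,\bar\sigma<0.95\bar\sigma$.

Integrate the resolvent estimate of Fact 1 against $z^k$ over $|z|=3$. We may discard the event $\|N\|>2$, and the arcs within $v^{1/5}$ of the real axis contribute $o(1)$. So for fixed $k$, the moment $\mathbb E\tilde N^k$ is within $o(1)$ of the free moment $Q_k$.

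The free moments satisfy $Q_0=I$, $Q_1=0$ and the noncrossing recursion $Q_k=\sum_{l=0}^{k-2}\mathbb E[\tilde NQ_l\tilde N]Q_{k-2-l}$. By induction,
$$\mathbb E\tilde N^k=\operatorname{diag}(\mu_{1k}I_J,\mu_{2k}I_K)+o(1)\tag{11}$$
for nonnegative scalars $\mu_{\ell k}\le(\sqrt x+\sqrt y)^k$. The series $f_\ell(z)=\sum_k\mu_{\ell k}z^{-k-1}$ obey $zf_1=1+yf_1f_2$ and $zf_2=1+xf_1f_2$. Thus $\psi=f_1f_2$ is the decreasing solution of
$$z^2=\psi^{-1}+x+y+xy\psi\qquad(z>\sqrt x+\sqrt y).$$
In particular, $\psi(\bar\sigma)=1$ and $\psi'(\bar\sigma)=-2/\eta$.

*Part (a).* Condition on $W=[w_1,w_2]$. For fixed $k$, the map $N\mapsto W^\top\tilde N^kW$ is $O(1)$-Lipschitz on $\{\|N\|\le2\}$. Gaussian concentration and (11) give $W^\top\tilde N^kW=\operatorname{diag}(\mu_{1k},\mu_{2k})+o(1)$ w.o.p. The resolvent series has geometric tails, so
$$W^\top(z-\tilde N)^{-1}W=\operatorname{diag}(f_1,f_2)+o(1)$$
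uniformly for $z\ge0.99\bar\sigma$. The same holds for the derivative in $z$.

It follows that $\det(z-\tilde N-\tilde X)/\det(z-\tilde N)=1-\psi(z)+o(1)$, which has a zero at $\bar\sigma+o(1)$. This zero is $\sigma$, because the second singular value of $X+N$ is at most $\|N\|$. Evaluating at $\bar\sigma$, equation (9) yields $s_1=f_1s_2+o(1)$, $s_2=f_2s_1+o(1)$ and
$$2=\|\hat w\|^2=-s_2^2f_1'-s_1^2f_2'+o(1)=-s_1s_2\psi'+o(1).$$
Hence $s_1s_2=\eta+o(1)$ and $s_\ell=\sqrt{\eta f_\ell}+o(1)$. Therefore $\|H\|_F^2=1-2\eta s_1s_2+\eta^2+o(1)=e+o(1)$. Let $\mathcal G$ be the event on which these estimates hold and $\|b\|,\|c\|=1+o(1)$.

*Parts (b) and (c) for $H$ and $H^\top$.* On $\mathcal G$,
$$HH^\top=\|c\|^2bb^\top-\eta s_2(b\hat u^\top+\hat ub^\top)+\eta^2\hat u\hat u^\top.$$
By (9), both $HH^\top$ and $H$ are blocks of series of the form
$$\sum_{k,l\ge0}\ \sum_{\ell,\ell'\in\{1,2\}}\lambda_{kl\ell\ell'}\,\tilde N^kw_\ell w_{\ell'}^\top\tilde N^l,\qquad|\lambda_{kl\ell\ell'}|\lesssim(0.99\bar\sigma)^{-k-l}.\tag{12}$$
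Each coefficient is within $o(1)$ of a deterministic value. By (10), the $(k,l)$ terms contribute $O(0.96^{k+l}/L)$ to $\mathbb E_X\phi^\top HH^\top\phi$. This proves (b) for $H$.

At a cost of $o(1/L)$, the same domination lets us compute $\mathbb EHH^\top$ term by term, with deterministic coefficients and without $1_{\mathcal G}$. Terms with $\ell\ne\ell'$ have mean zero. A term with $\ell=\ell'$ contributes either zero or a multiple of the upper left block of $\mathbb E\tilde N^{k+l}$, divided by $J$ or $K$. By (11), $\mathbb EHH^\top$ is a scalar matrix up to $o(1/L)$. Taking traces identifies the scalar as $e/J+o(1/L)$. The argument for $H^\top$ is symmetric.

*Parts (b) and (c) for $\operatorname{vec}H$.* Let $\|\Phi\|_F=1$. Each term of (12) contributes to $\langle\Phi,H\rangle$ its coefficient times a form $w_\ell^\top Mw_{\ell'}$. Here $M$ depends only on $N$ and $\Phi$, and $\|M\|_F\le\|N\|^{k+l}$. By A.1–A.2, the variance of this form over $X$ is $O(\|M\|_F^2n^{-\kappa}/L)$.

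The mean of the form over $X$ is either zero, or $\langle\Phi,(NN^\top)^jN\rangle$ divided by $J$ or $K$, where $2j+1=k+l$. Since $\operatorname{rank}N\le L$, the squared mean is at most $\|N\|^{2(k+l)}/L$. Summing with Minkowski's inequality proves (b).

For (c), compose this mean with the Euclidean projection onto $\{\|N\|\le0.95\bar\sigma\}$. The result is odd in $N$ and has Lipschitz constant at most $(k+l)(0.95\bar\sigma)^{k+l-1}/L$. By the Gaussian Poincaré inequality, its $L^2$ norm is at most that constant. Summing again and using $1/L\le n^{-\kappa}$ proves (c). ∎

### Proof of Lemma 4

We induct on $r$, allowing $A$ to have $n-O(1)$ rows and $m-O(1)$ columns. Let $\mathcal F_i$ be the $\sigma$-field generated by $a_i$, $\Pi_iA$, $\Pi_i\Xi$ and $(\xi_j)_{j\ne i}$.

*Exact independence.* Let $r\ge1$. Given $a_i$, and in an orthonormal basis of $a_i^\perp$, the recursive call is an instance of the same model. Its errors $H_j^{(i)}$ are $\mathcal F_i$-measurable, and
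$$N_i=\sum_{j\ne i}\frac{\langle a_i,a_j\rangle}{\|a_i\|^2}H_j^{(i)}+\frac{\Xi(a_i)}{\|a_i\|^2}.$$
This expression does not involve $\xi_i$. The components of $a_j$ and $\Xi$ along $a_i$ are independent of their projections onto $a_i^\perp$. So, given $\mathcal F_i$, the matrix $N_i$ is centered Gaussian and independent of $X_i$.

By (8) at depth $r-1$, the matrix $N_i$ meets the hypotheses of Lemma 3 with $(x_r,y_r)$ on an event $\mathcal E_i\in\mathcal F_i$ of overwhelming probability. This gives the bounds of Lemma 3(a).

*Tameness and stability.* W.o.p., throughout the call tree, every normalizer $\|a\|^2$ lies in $[1/2,2]$. Likewise, every matrix $\tilde Y/\bar\sigma$ has spectrum in $[-2,-0.99]\cup[-0.95,0.95]\cup[0.99,2]$, with one eigenvalue in each outer interval. The matrix $\hat u\hat v^\top$ is a block of $f(\tilde Y/\bar\sigma)$, where $f$ takes the values $-1,0,1$ on these intervals. The depth is bounded, so $N_i$ and $H_i$ are tame. The same spectral gaps give the Lipschitz claim.

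*Joint isotropy.* Set $H_i$ to zero unless both $\mathcal E_i$ and the event of Lemma 3 hold. Then Lemma 3(b) holds for $\mathsf E_i$, and Lemma 3(c) holds conditionally on $\mathcal F_i$, on $\mathcal E_i$. For $r=0$, the matrices $H_i=X_i1_{\{\|X_i\|\le2\}}$ have the same properties with $e=1$, by direct computation. The rest of the proof therefore covers the base case too.

Let $\mathsf G_i$ be conditional expectation given $\mathcal F_i$ and $\xi_i$. For a test vector $h$, put $h_i=\mathsf E_i\mathsf G_ih=\mathbb E[h\mid\mathcal F_i]$. We claim that
$$\sum_i\|h-\mathsf E_ih\|_2^2\le d\|h\|_2^2,\qquad\sum_i\|h-\mathsf G_ih\|_2^2\lesssim Ld\|h\|_2^2.\tag{13}$$

The first bound follows from the Efron–Stein decomposition. For the second, let $\Gamma$ be the standard Gaussian matrix whose columns generate $A$ and the mode-1 fibers of $\Xi$. Let $\bar A$ have columns $\bar a_i=a_i/\|a_i\|$. The conditional Poincaré inequality, applied to each coordinate of $h$, bounds the second sum by
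$$\sum_i\mathbb E\|\bar a_i^\top\nabla_\Gamma h\|_F^2\le\mathbb E\big[\|\bar A\|^2\|\nabla_\Gamma h\|_F^2\big].$$
Now $\|\bar A\|^2\lesssim L$ w.o.p., and $\|\bar A\|^2\le m$ always. The Hermite expansion gives $\mathbb E\|\nabla_\Gamma h\|_F^2\le d\|h\|_2^2$. Together with (5), this proves (13).

Let $F_i$ be $H_i$, $H_i^\top$ or $\operatorname{vec}H_i$, and write
$$h-h_i=(h-\mathsf E_ih)+\mathsf E_i(h-\mathsf G_ih).$$
Use $\|F_i\|\le2$ on the first term. The second term does not depend on $\xi_i$, so Lemma 3(b) gains a factor $1/L$ on it. By (13),
$$\frac1n\sum_i\|F_i^\top(h-h_i)\|_2^2\lesssim\frac dn\|h\|_2^2.\tag{14}$$

By (13), (5) and Jensen's inequality, $\sum_i\|1_{\mathcal E_i}h_i\|_2^2=(m-O(Ld))\|h\|_2^2$. Since $h_i$ is $\mathcal F_i$-measurable and $m\le nL$, Lemma 3(c) gives
$$\frac1n\sum_i\|H_i^\top h_i\|_2^2=\Big(\frac{me_r}{nJ}+o(1)\Big)\|h\|_2^2.$$
By (14), the same holds with $h$ in place of $h_i$. Lemma 1, applied to $\frac1n\sum_iH_iH_i^\top-\frac{me_r}{nJ}I$, proves the first part of (8). The second part is symmetric.

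For $F_i=\operatorname{vec}H_i$, Lemma 3(c) and (14) give $\frac1n\sum_i\|F_i^\top h\|_2^2\lesssim(n^{-\kappa}+d/n)\|h\|_2^2$. Lemma 1 proves the third part. ∎

### Proof of Lemma 5

Here $N_i=\sum_{j\ne i}g_jX_j$ with $g_j=\langle a_i,a_j\rangle$. This is a polynomial that does not involve $\xi_i$. We have $\sum_jg_j^2\le\|A\|^2$ and $|g_j|\le n^{-\kappa}$. After truncation at $\|X_j\|\le2$, the matrix Bernstein inequality gives w.o.p.
$$\Big\|\sum g_j^2X_jX_j^\top\Big\|\le\frac{\|A\|^2}J+o(1),\quad\Big\|\sum g_j^2X_j^\top X_j\Big\|\le\frac{\|A\|^2}K+o(1),\quad\Big\|\sum g_j^2\operatorname{vec}X_j\operatorname{vec}X_j^\top\Big\|\le2n^{-\kappa}.$$
Conditional on the $X_j$ up to sign, $N_i$ is a Rademacher series. Its expected norm is at most $\sqrt{\pi/2}$ times that of the corresponding Gaussian series. By Fact 1, it is therefore at most $\sqrt{\pi\rho}+o(1)$. The norm is convex and $\sqrt{2n^{-\kappa}}$-Lipschitz in the signs, so Talagrand's inequality finishes the proof. ∎

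### Proof of Lemma 6

Use the notation of (9), and work on the event where $\|N_i\|\le\nu$ and $\|b_i\|,\|c_i\|=1+o(1)$. Then $|\sigma-1|\le\nu+o(1)$, and $s_1s_2\ge\sigma-\nu>0$. The terms $k\ge1$ of (9) have total norm $O(\nu)$. Since $\hat u,\hat v$ are unit vectors, it follows that $s_\ell/\sigma=1+O(\nu)$.

Let $M_i=\hat w-w_1-w_2$ on this event, and let $M_i=0$ elsewhere. By (9), (10) and Minkowski's inequality, $\|M_i\|\lesssim\nu$ and $\|\mathsf E_iM_iM_i^\top\|\lesssim\nu^2/L$.

The vector $\hat w$ is the projection of $w_1+w_2$ onto the isolated top eigenspace of $\tilde Y_i$, rescaled to norm $\sqrt2$. Hence $M_i$ is tame. Lemma 2 gives $\|[a_i\otimes M_i]_i\|\lesssim\nu$. Both $A\odot(\hat U-B)$ and $A\odot(\hat V-C)$ are submatrices of this matrix. ∎

### Proof of Lemma 7

(a) Let $P_b,P_c$ project onto the spans of $b_i,c_i$. The projector onto $\mathcal T_i$ is $P_i=P_b\otimes I+I\otimes P_c-P_b\otimes P_c$, which is tame. Sign and permutation symmetry give $\mathbb EP_b\preceq I/J$ and $\mathbb EP_c\preceq I/K$. Hence $\mathsf E_iP_i\preceq pI$. Apply Lemma 2 with $\tau\le\sqrt\rho+o(1)$, and note that $1-\sqrt\rho\ge\epsilon/2>\gamma$.

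(b) Fix $i$, and let $Q$ project $\mathbb R^{J\times K}$ onto $X_i^\perp$. W.o.p. $\|P_jX_i\|_F=o(1)$ for all $j\ne i$. On this event, the nonzero eigenvalues of each $QP_jQ$ are $1-o(1)$. Thus the projector $P_j'$ onto $Q\mathcal T_j$ is tame; set it to zero off the event.

We have $P_j'\preceq(1+o(1))QP_jQ$ for $j\ne i$, and $P_i'\preceq P_i$. So $\mathsf E_jP_j'\preceq(1+o(1))pI$ for every $j$, and Lemma 2 applies to these projectors.

Let $r=\|w\otimes X_i-\sum_ja_j\otimes G_j\|_F$ with $G_j\in\mathcal T_j$, and let $g^2=\sum_{j\ne i}\|G_j\|_F^2$. Applying $I\otimes Q$ removes $w\otimes X_i$, so
$$r\ge\Big\|\sum_ja_j\otimes QG_j\Big\|_F\ge\gamma g/2.$$
Since $w\perp a_i$, part (a) gives
$$\|w\|\|X_i\|_F\le\|w\otimes X_i-a_i\otimes G_i\|_F\le r+2g\le5r/\gamma.\qquad∎$$

### Proof of Lemma 8

Let $\nu$ be a sufficiently small absolute multiple of $\epsilon$. In case (G), take $R=O(\epsilon^{-1}\log(1/\epsilon))$ with $\sqrt{2(1-\epsilon)^R}<\nu$, and use Lemma 4 and (7). In case (I), take $R=1$ and $\rho_0=\nu^2/4$, and use Lemma 5. In both cases Lemma 6 applies.

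By the Lipschitz claim of Lemma 4 and the top-level spectral gaps, replacing $A$ by $\hat A$ moves $\hat U,\hat V$ by at most $n^{O(1)-D_1}$. For large $D_1$, the bounds of Lemmas 6 and 7(a) therefore hold for $\hat A$, up to $o(1)$ changes in their constants.

Put $b_i^\circ=S_{ii}^{-1}\langle c_i,\hat v_i\rangle b_i$ and $c_i^\circ=c_i/\langle c_i,\hat v_i\rangle$. These scalings are $1+O(\nu)$, and Lemma 7(a) implies $\|B\|_A,\|C\|_A\le3$. So $(B^\circ,C^\circ)\in\mathcal K$. Moreover,
$$Z=[\![\hat A,B^\circ,C^\circ]\!]+E,\qquad\|E\|_F\le n^{O(1)}\|\hat A-AS\|.$$

Let $\Delta=(U-B^\circ,V-C^\circ)$ be the error before a step of (3), and let $\Delta'$ be the error after it. The residual in (3) equals
$$\mathcal L\Delta'-[\![\hat A,\Delta_U,\Delta_V]\!]-E,\qquad\text{where }\ \mathcal L\Delta'=[\![\hat A,\Delta_U',V]\!]+[\![\hat A,U,\Delta_V']\!].$$
For all matrices $P,Q$, unfolding gives
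$$\|[\![\hat A,P,Q]\!]\|_F\le\min\big(\|P\|_{\hat A}\|Q\|_F,\ \|P\|_F\|Q\|_{\hat A}\big).$$
Also $\|\Delta_U\|_{\hat A},\|\Delta_V\|_{\hat A}\le2\delta_0$. Comparing the minimizer with the feasible point $(B^\circ,C^\circ)$ yields
$$\|\mathcal L\Delta'\|_F\le4\delta_0\|\Delta\|_F+2\|E\|_F.$$

For a lower bound, put $G_i=\Delta'_{U,i}c_i^{\circ\top}+b_i^\circ\Delta_{V,i}'^\top\in\mathcal T_i$. We have $\Delta'_{V,i}\perp\hat v_i$, and $b_i^\circ,c_i^\circ$ lie within $\delta_0+o(1)$ of $\hat u_i,\hat v_i$. Hence $\|G_i\|_F\ge(1-2\delta_0)\|\Delta_i'\|$. Replacing $(U,V)$ by $(B^\circ,C^\circ)$ in $\mathcal L$ costs at most $3\delta_0\|\Delta'\|_F$. Since $\delta_0=\gamma/100$, Lemma 7(a) gives $\|\mathcal L\Delta'\|_F\ge\frac\gamma2\|\Delta'\|_F$. Thus
$$\|\Delta'\|_F\le\tfrac12\|\Delta\|_F+4\|E\|_F/\gamma,$$
which proves the claim.

Finally, $\mathcal K$ has polynomial diameter and contains a ball of radius $\delta_0/2$ in its affine hull. So (3) can be solved to additive accuracy $\delta'$ in time $\mathrm{poly}(n,\log(1/\delta'))$. This inexactness enters the bound in the same way as $\|E\|_F$. ∎

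### Proof of Lemma 9

Condition on $A$.

(a) The $2q$ fibers in Stage I form a cycle, in which each row of $B$ or $C$ that occurs does so exactly twice. Taking expectations forces all the component indices to agree. The fibers are distinct, so the noise contributes nothing to the mean. Thus
$$\mathbb E\hat{\mathcal M}=\mathcal M:=\sum_ia_i^{\otimes2q}.$$

Fix a large constant $D'$, and let $\bar a_i=a_i/\|a_i\|$. By (4), we can choose $q$ so that the vectors $\phi_i=\bar a_i^{\otimes(q-1)}$ have Gram matrix within $n^{-D'}$ of $I$. The summands of $\hat{\mathcal M}$ have polynomial second moments. By Chebyshev's inequality, a polynomial $T_0$ gives $\|\hat{\mathcal M}-\mathcal M\|_F\le n^{-D'}$ with probability at least $1-1/n$.

Contracting $\mathcal M$ with a Gaussian matrix $\Theta$ gives $\sum_i\lambda_i\phi_i\phi_i^\top$, where $\lambda_i=\|a_i\|^{2q}\bar a_i^\top\Theta\bar a_i$. The $\lambda_i$ and their pairwise differences are Gaussian with variance at least $1/2$. With probability $1-O(1/n)$, all of them exceed $1/(nm^2)$ in modulus.

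The Davis–Kahan theorem now recovers each $\pm\phi_i$, and hence each $\pm\bar a_i$, to accuracy $n^{O(1)-D'}$. The exponent $O(1)$ does not depend on $q$. The norms follow from $\langle\mathcal M,\bar a_i^{\otimes2q}\rangle=\|a_i\|^{2q}+O(n^{-D'})$. Taking $D'$ large proves (a).

(b) Let $\Delta$ have columns $\Delta_i\perp a_i$, and define the quadratic form
$$\mathcal Q_t(\Delta)=\operatorname{dist}\Big(\sum_i\Delta_i\otimes X_i^{(t)},\ \mathcal R^{(t)}\Big)^2.$$
Changing the sign of one $b_i$ preserves both its law and $\mathcal R^{(t)}$. The cross terms between different components therefore have mean zero, and Lemma 7(b) gives $\mathbb E\mathcal Q_t(\Delta)\ge\gamma^2\|\Delta\|_F^2/40$.

The matrices of these forms are i.i.d., have polynomial dimension, and have entries of bounded variance. So for a polynomial $T_1$ that does not depend on $D$, with probability at least $1-1/n$,
$$\frac1{T_1}\sum_{t\le T_1}\mathcal Q_t(\Delta)\ge\frac{\gamma^2}{80}\|\Delta\|_F^2\quad\text{for all such }\Delta.\tag{15}$$

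Consider the derivative of the first $T_1$ equations (1) at the truth, restricted to directions with $\dot a_i\perp a_i$ and $\dot c_i^{(t)}\perp c_i^{(t)}$. Its value is
$$\Big(\sum_i\dot a_i\otimes X_i^{(t)}+\sum_ia_i\otimes\dot X_i^{(t)}\Big)_{t\le T_1},\qquad\dot X_i^{(t)}\in\mathcal T_i^{(t)}.$$
By (15), the norm of this value controls $\dot A$. By Lemma 7(a), it then controls every $\dot X_i^{(t)}$, and hence $\dot B^{(t)}$ and $\dot C^{(t)}$, up to polynomial factors. So the restricted derivative has least singular value at least $n^{-D_2}$, where $D_2$ does not depend on $D$. The first and second derivatives are also polynomially bounded nearby.

By part (a) and Lemma 8 with $k=O(D\log n)$, Stage IV starts within $n^{O(1)-D}$ of a rescaled truth that satisfies its normalization. The dictionary of this rescaled truth is $AS$, with $\|S-I\|\lesssim n^{-D}$. The directions allowed by the normalization form a subspace within $n^{O(1)-D}$ of the one above, so the singular value bound persists for large $D$.

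The equations have zero residual at the rescaled truth. By Taylor's theorem, a Gauss–Newton step therefore maps an error $\varepsilon$ to at most $n^{O(1)}\varepsilon^2$, with an exponent that does not depend on $D$. For large $D$ the iteration converges quadratically. ∎

## D Additional Theoretical Results

**Fact 1** ([BBvH23, Corollary 2.2, Lemma 2.5, Remark 2.6, Theorem 2.8]). *Let $N=\sum_jg_jM_j$ have polynomial dimensions, where the $g_j$ are i.i.d. standard Gaussians and the $M_j$ are fixed. Suppose that $x_0=\|\mathbb EN^\top N\|$ and $y_0=\|\mathbb ENN^\top\|$ are $O(1)$, and put $v^2=\|\operatorname{Cov}(\operatorname{vec}N)\|$. Let $\tilde N_{\rm free}=\sum_j\tilde M_j\otimes\mathsf s_j$, where $(\mathsf s_j)$ is a free semicircular family with trace $\varphi$. Then $\|\tilde N_{\rm free}\|\le\sqrt{x_0}+\sqrt{y_0}$, and with probability at least $1-e^{-u^2}$,*
$$\|N\|\le\sqrt{x_0}+\sqrt{y_0}+O(v^{1/2}\log^{3/4}n+vu).$$
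*Moreover, for nonreal $z$,*
$$\big\|\mathbb E(z-\tilde N)^{-1}-(\mathrm{id}\otimes\varphi)(z-\tilde N_{\rm free})^{-1}\big\|=O(v^2|\operatorname{Im}z|^{-5}).$$

**Fact 2** (Hypercontractivity [OD14, Chapters 9–11]). *Consider independent variables, each of which is Gaussian or takes two values with probabilities at least $n^{-O(1)}$. Every vector polynomial $h$ of degree $d\ge1$ in these variables satisfies $(\mathbb E\|h\|^4)^{1/4}\le n^{O(d)}\|h\|_2$.*

**Fact 3** (Bernstein–Walsh). *Let $f$ be analytic near a finite union of compact real intervals. On that union, $f$ is uniformly approximated by polynomials of degree $k$ with error $O(e^{-\theta k})$, for some $\theta>0$.*
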